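# The Sample Complexity of Sequential Transport Counterfactuals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential transport (ST) gives each untreated unit a counterfactual mediator profile that is identified, consistently estimable and computable in one pass over a directed acyclic graph (DAG). We determine how much data this profile requires. Consider $N$ copies of an arbitrary DAG joined in series, with at most $k$ parents per node. Around every positive real-analytic mechanism without idle mediators, the nonparametric minimax risk of the unit-level counterfactual is governed by the Lyapunov exponent $\lambda$ of the conditional quantile maps. If $\lambda>0$, the squared risk from $n$ observations has the exact profile

$$\rho\,\Phi\!\left(\frac{\lambda N-(\log n)/(k+2)}{\sigma\sqrt N}\right)+o(1),$$

and an explicit estimator attains it. The required sample size is therefore $e^{(k+2)\lambda N+O(\sqrt N)}$. This occurs even when mediators two steps apart are independent. If $\lambda\le0$, there is no exponential barrier. For an arbitrary DAG with $L$-Lipschitz mechanisms and any set of known edge signs, we show that the worst-case amplification of estimation error has order exactly $L^{\varphi}$, where $\varphi$ is a graph invariant that we call the opposition depth. For monotone longitudinal mediators, the amplification can be exponential in time exactly when negative feedback reaches the outcome.

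## 1 Introduction

Mediation analysis splits a treatment effect into a part carried by intermediate variables and a remainder. Fairness audits and individual decisions call for this split for one person. One must then say what that person's mediators would have been under the other treatment.

Sequential transport answers by keeping each mediator at its conditional rank while its parents are updated. Fernandes Machado et al. (2026) base unit-level direct and indirect effects on this construction. They prove consistency for a fixed DAG and suggest applying the method to longitudinal data. The same counterfactual underlies quantile-preserving data adaptation, monotone structural models and causal normalizing flows (Plečko and Meinshausen, 2020; Nasr-Esfahany et al., 2023; Javaloy et al., 2023). Its computational cost is linear in the number of mediators. Its statistical cost depends on how errors grow along the graph, which the consistency proof does not track.

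Existing theory gives upper bounds. Triangular transports are continuous in total variation (Bogachev et al., 2005), and rates are available in fixed dimension (Irons et al., 2022). For Lipschitz mechanisms, the recursive bounds of Beiglböck et al. (2023) and Cheridito and Eckstein (2023) have constants that can grow exponentially with depth. When all dependence is increasing, far better bounds follow from the optimality theorem of Rüschendorf (1985) and the Pinsker inequalities of Beiglböck and Zona (2025). These results do not say when exponential growth is unavoidable for every estimator.

A related line of work concerns chaos. Finite prediction horizons are a classical idea (Lorenz, 1963), and Aalaila et al. (2025) show by simulation that chaotic dynamics make counterfactual trajectories unreliable. Emadi (2026) separates the levels of the causal hierarchy using models whose counterfactuals are not identified. In our setting the counterfactual is identified, and the observed process may forget its past in two steps. To our knowledge, its minimax risk as a function of depth has not been determined before.

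**Contributions.**

- **Exact minimax risk.** For serial DAGs we find the threshold sample size, the Gaussian shape of the transition and the limiting risk (Theorem 3.1). No genericity condition or irreducibility hypothesis on pairs of trajectories is needed.
- **An optimal estimator.** It decides unit by unit whether the counterfactual can be recovered. When it cannot, the estimator averages over the lost part of the history.
- **The exponent for every DAG.** We prove matching upper and lower bounds of order $L^\varphi$ for every partially signed DAG (Theorems 4.1 and 4.2), and deduce a feedback criterion for longitudinal mediators.

Section 2 recalls ST. Section 3 treats serial DAGs and Section 4 arbitrary ones. Section 5 discusses limitations and longitudinal mediators. Proofs are in the appendices.

## 2 Sequential transport on a mediator DAG

### 2.1 Notation

Let $X=(X_1,\dots,X_d)\in[0,1]^d$ list the mediators in a topological order of a DAG $\mathcal G$. A *system* $F$ is a list of Borel conditional distribution functions (CDFs) $F_j(\cdot\mid x_{<j})$, defined for all histories. Its quantile functions are

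$$Q_j(u\mid x_{<j})=\inf\{x\in[0,1]:F_j(x\mid x_{<j})\ge u\}.$$

The system is *on* $\mathcal G$ if each $F_j$ depends on the history only through the parents of $j$.

Treatment group $a\in\{0,1\}$ has system $F_a$ and law $P_a$. The source CDFs $F_{0,j}$ are continuous. For $X\sim P_0$, the ranks and the ST counterfactual $X^\dagger=T(X)$ are

$$U_j=F_{0,j}(X_j\mid X_{<j}),\qquad X_j^\dagger=Q_{1,j}(U_j\mid X^\dagger_{<j}).$$

Each $U_j$ is uniform and independent of $X_{<j}$, so $X^\dagger\sim P_1$. Fitted systems $\widehat F_0,\widehat F_1$ give fitted ranks and a map $\widehat T$ by the same recursion.

### 2.2 Unit-level effects

For an outcome regression $\mu$, the indirect effect of a unit is $\mu(T(x))-\mu(x)$. Its direct effect is a difference of two terms of the form $\mu(T(x))$. We therefore study the estimation of $\mu(T(X))$, and take $\mu$ as known in order to isolate the cost of transport.

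The data are $n$ independent profiles from each group, and $X\sim P_0$ is a new unit. The average $\mathbb E\mu(T(X))=\int\mu\,dP_1$ is estimated by a sample mean, whatever the graph.

## 3 Exact minimax risk on serial DAGs

### 3.1 Setting and assumptions

**(A1)** The DAG consists of a root $Z_0$ followed by $N$ copies of a fixed block of $p$ mediators. Let $Z_t$ be the last mediator of block $t$. The parents of a node in block $t$ lie in that block or equal $Z_{t-1}$. The largest number of parents is $k$. The outcome regression is $g(Z_N)$, with $g$ continuous.

**(A2)** In a reference system $F^*$, the root is uniform and all blocks share the same conditional densities. These densities are positive and real-analytic near the closed unit cube. Write

$$Z_t=q(U_t,Z_{t-1}),$$

where $U_t\in[0,1]^p$ now collects the ranks of block $t$. None of the $p+1$ partial derivatives of $q$ vanishes identically.

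The last condition says that no mediator is idle. For a chain ($p=k=1$), it says only that consecutive mediators are dependent.

**(A3)** The statistical model $\mathcal C_B$ consists of all systems on the DAG whose conditional densities lie in $[1/B,B]$ and are $B$-Lipschitz in the parents, for the maximum norm. They may differ from block to block. The constant $B$ is fixed so that $F^*\in\mathcal C_{B/2}$.

Put $h=1/\lceil n^{1/(k+2)}\rceil$. Let $\mathcal N_n\subset\mathcal C_B$ contain the systems whose conditional densities are uniformly within $h$ of those of $F^*$. The local minimax risk is

$$\mathcal R(n,N)=\inf_{\widehat Y}\ \sup_{F_0\in\mathcal C_B,\ F_1\in\mathcal N_n}\mathbb E\big(\widehat Y(X)-g(Z_N^\dagger)\big)^2 .$$

### 3.2 The three constants

Let $\pi$ be the stationary law of $Z_t$ under $F^*$, and set

$$J_t=\partial_zq(U_t,Z_{t-1}),\qquad S_t=\sum_{i=1}^t\log|J_i|,\qquad \lambda=\iint\log|\partial_zq(u,z)|\,du\,\pi(dz).$$

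**Lemma 3.1 (Growth of small errors).** Under (A1)–(A3), the following hold uniformly over laws of $Z_0$ with density at most $B$.

1. For some $\sigma>0$, $(S_N-\lambda N)/(\sigma\sqrt N)$ converges to the standard normal law, whose CDF is $\Phi$.
2. For some $A>0$, $\mathbb P(\min_{t\le N}|J_t|<N^{-A})\to0$.
3. The maximum $M_N=\max_{0\le j\le t\le N}(S_t-S_j)$ is $S_N+O_p(1)$ if $\lambda>0$, and $o_p(N)$ if $\lambda\le0$.

The next result describes errors that are no longer small. Let $Z_t^z$ be the reference trajectory started at $z$, with the same ranks for all $z$. Define

$$D(z,z')=\|q(\cdot,z)-q(\cdot,z')\|_{L^2([0,1]^p)} .$$

**Proposition 3.1 (Two trajectories with the same ranks).** Assume (A1)–(A3) and $\lambda>0$. There are $\rho\ge0$, $C,\alpha>0$ and $r<1$ such that, whenever $D(z,z')>0$,

$$\Big|\mathbb E\big(g(Z_t^z)-g(Z_t^{z'})\big)^2-2\rho\Big|\le Cr^tD(z,z')^{-\alpha}.$$

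Moreover, $\rho=\lim_t\mathbb E\operatorname{Var}\big(g(Z_t)\mid U_1,\dots,U_t\big)$, and $\rho>0$ if $g$ is injective.

Thus $\rho$ is the variance left unexplained by an arbitrarily long record of ranks. The route from a positive exponent to a drift condition, and then to Harris' theorem, comes from random dynamics (Baxendale and Stroock, 1988; Blumenthal et al., 2023). There, irreducibility of the pair is assumed or checked example by example. We show that the quantile structure supplies it for every mechanism in (A2), although these maps can fold and merge points.

### 3.3 An optimal estimator

**Algorithm 1.** Put $\varepsilon=h\log n$ and $m=\lfloor N^{1/4}\rfloor$.

1. For each node and each group, partition the parent space into cubes of side $h$. Use the empirical CDF within each cube.
2. Compute the unit's fitted ranks. With the fitted target quantiles, they define a root value $\widehat Z_0$ and block maps $\widehat q_t:[0,1]\to[0,1]$.
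3. Let $I_0$ be the $\varepsilon$-neighbourhood of $\widehat Z_0$ in $[0,1]$. Let $I_t$ be the $\varepsilon$-neighbourhood in $[0,1]$ of the convex hull of $\widehat q_t(I_{t-1})$.
4. If $|I_N|\le1/N$, return $g$ at the midpoint of $I_N$. Otherwise return
$$\int_0^1g\big(\widehat q_N\circ\cdots\circ\widehat q_{N-m+1}(z)\big)\,dz .$$

The algorithm does not use $F^*$, $\lambda$, $\sigma$, $\rho$ or $B$.

**Theorem 3.1 (Exact minimax risk).** Assume (A1)–(A3), and let $n,N\to\infty$.

1. If $\lambda>0$ and
$$\frac{\lambda N-(\log n)/(k+2)}{\sigma\sqrt N}\to s\in\mathbb R,$$
then $\mathcal R(n,N)\to\rho\,\Phi(s)$. Algorithm 1 attains this limit. The lower bound holds even if the source system is known.
2. If $\lambda\le0$ and $N=O(\log n)$, the maximal risk of Algorithm 1 tends to zero.

The proof also shows that, with probability tending to one, $I_N$ covers $Z_N^\dagger$ for all units simultaneously. In case 1, the interval is short for a fraction at least $1-\Phi(s)-o(1)$ of them.

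The risk $\mathcal R(n,N)$ is nonincreasing in $n$, because the sets $\mathcal N_n$ are nested and data can be discarded. The theorem therefore gives the sample complexity.

**Corollary 3.1.** Suppose $\lambda>0$ and $g$ is injective. For $0<\gamma<1$, the least $n$ with $\mathcal R(n,N)\le\gamma\rho$ satisfies

$$\log n=(k+2)\big(\lambda N+\sigma\sqrt N\,\Phi^{-1}(1-\gamma)\big)+o(\sqrt N).$$

If $\lambda\le0$, any fixed accuracy is reached with $\log n=o(N)$.

### 3.4 Illustration with weakly dependent mediators

Take a chain with transition density

$$f(x\mid z)=1+a\cos2\pi(x-\nu z),\qquad 0<a<1,\quad \nu\in\{2,3,\dots\}.$$

Its two-step transition density is constant. Intervening on $Z_t$ thus has no effect on the law of $Z_{t+2}$ or of any later mediator.

The stationary law is uniform, and

$$|J_1|=a\nu\,\frac{|\cos2\pi\nu Z_0-\cos2\pi(Z_1-\nu Z_0)|}{f(Z_1\mid Z_0)} .$$

Modulo one, $\nu Z_0$ is uniform and independent of $Z_1-\nu Z_0$. Since $\int_0^1\log|\cos2\pi w-c|\,dw=-\log2$ for $|c|\le1$,

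$$\lambda=\log\frac{a\nu}{2}-\int_0^1(1+a\cos2\pi w)\log(1+a\cos2\pi w)\,dw .$$

This is positive for large $\nu$, however small $a$ is. For $a=1/2$ and $\nu=8$, we get $\lambda\approx0.63$. Asymptotically, each added mediator then multiplies the required sample size by $e^{3\lambda}\approx6.6$.

## 4 Theoretical guarantees on arbitrary DAGs

### 4.1 Signs and opposition depth

Add the outcome $Y=\mu(X)\in[0,1]$ to $\mathcal G$ as a terminal node, and let $E$ be the edge set. Each edge is positive, negative or unsigned, as in VanderWeele and Robins (2010).

**(A4)** The target system is on $\mathcal G$, and $\mu$ depends only on the parents of $Y$. Each $Q_{1,j}(u\mid\cdot)$, and $\mu$, is nondecreasing in its positive parents and nonincreasing in its negative parents.

**(A5)** Each $F_{1,j}(x\mid\cdot)$, and $\mu$, is $L$-Lipschitz for the $\ell_1$ norm.

Say that $b$ *opposes* $j$, written $b\prec j$, in either of two cases:

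- some directed path from $b$ to $j$ contains an unsigned edge;
- two directed paths from $b$ to $j$ have opposite products of signs.

This relation is transitive. The *opposition depth* $\varphi$ is the largest $r$ for which there is a chain $b_0\prec\cdots\prec b_r=Y$. If no signs are known, it is the length of the longest path to $Y$. Put

$$\kappa=\big(1+L|E|/\varphi\big)^{\varphi},$$

with $\kappa=1$ if $\varphi=0$. The Hellinger distance is defined by $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

### 4.2 Matching bounds

**Theorem 4.1 (Upper bound).** Assume (A4)–(A5). For arbitrary fitted systems,

$$\mathbb E|\mu(\widehat T(X))-\mu(T(X))|\le\kappa\sum_{j=1}^d\big(\|\widehat F_{0,j}-F_{0,j}\|_\infty+\|\widehat F_{1,j}-F_{1,j}\|_\infty\big).$$

If the fitted source CDFs are continuous, then also

$$\mathbb E|\mu(\widehat T(X))-\mu(T(X))|\le13\kappa\big(H(\widehat P_0,P_0)+H(\widehat P_1,P_1)\big).$$

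The fitted systems need not be monotone, Lipschitz or on $\mathcal G$. The case $\varphi=0$ is close to the monotone results cited in the introduction. Our concern is the exponent when $\varphi\ge1$, and no estimator can improve it.

**Theorem 4.2 (Lower bound).** Let $b_0\prec\cdots\prec b_r=Y$, with $r\ge1$ and each relation witnessed by paths of at most $\ell$ edges. Let $L\ge64\ell$. There are a known source system, a known $\mu$, and target laws $P^\theta$, $0\le\theta\le1/8$, satisfying (A4)–(A5), with two properties.

1. A sample mean estimates $P^\theta$ with expected Hellinger error at most $2/\sqrt n$.
2. Every estimator satisfies
$$\sup_\theta\mathbb E|\widehat Y(X)-\mu(T_\theta(X))|\ge\frac1{1600}\min\left\{1,\frac{(L/32\ell)^r}{\sqrt n}\right\}.$$

One can always take $r=\varphi$ and $\ell=d$. On each fixed graph, the worst-case amplification therefore has order $L^\varphi$ as $L\to\infty$. In the family of Theorem 4.2, a fixed small error requires of order $L^{2\varphi}$ observations for the counterfactual, and a number independent of $L$ for the law.

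## 5 Discussion and extensions

### 5.1 Interpretation and limitations

The lower bounds hold with a known DAG, a known outcome regression and exact rank preservation. They therefore apply even when every causal assumption behind ST is granted.

Theorem 3.1 needs an analytic reference mechanism and a single mediator linking consecutive blocks. Wider links lead to products of random matrices, and we have not determined the exact risk there. Section 4 covers all graphs, but it concerns the worst case, and its two bounds differ by a factor that depends on the graph. Unordered categorical mediators are not treated.

### 5.2 Longitudinal mediators

Let $p$ variables be observed over $N\ge2p$ periods. Each edge $i\to j$ of a fully signed summary graph gives edges $(i,t)\to(j,t+1)$ with the same sign. Every variable has a positive self-loop. The outcome node has one positive parent, the final value of one variable. Discard the variables from which that variable cannot be reached.

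**Corollary 5.1.** If the summary graph has no negative directed cycle, then $\kappa\le(1+Lp^2N)^{p-1}$. If it has one and $L\ge128p$, then in some one-parameter model every estimator with maximal error below $1/1600$ needs $n\ge4^{\lfloor N/p\rfloor-1}$.

This parallels the role of negative feedback in deterministic dynamics (Sontag, 2007).

### 5.3 Concluding remarks

Whether unit-level ST effects can be learned depends on the mechanism through $\lambda$, and in the worst case on the graph through $\varphi$. Sparsity and weak dependence do not suffice. When individual effects are reported for a deep graph, the intervals of Algorithm 1 indicate which of them the data determine.

## References

- Aalaila, Y., Großmann, G., Mukherjee, S., Wahl, J. and Vollmer, S. (2025). When counterfactual reasoning fails: chaos and real-world complexity. arXiv:2503.23820.
- Baxendale, P. and Stroock, D. (1988). Large deviations and stochastic flows of diffeomorphisms. *Probab. Theory Related Fields* 80.
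- Beiglböck, M., Pammer, G. and Posch, A. (2023). The Knothe–Rosenblatt distance and its induced topology. arXiv:2312.16515.
- Beiglböck, M. and Zona, M. (2025). Pinsker's inequality for adapted total variation. arXiv:2506.22106.
- Billingsley, P. (1961). The Lindeberg–Lévy theorem for martingales. *Proc. Amer. Math. Soc.* 12.
- Blumenthal, A., Coti Zelati, M. and Gvalani, R. (2023). Exponential mixing for random dynamical systems and an example of Pierrehumbert. *Ann. Probab.* 51.
- Bogachev, V., Kolesnikov, A. and Medvedev, K. (2005). Triangular transformations of measures. *Sb. Math.* 196.
- Carbery, A., Christ, M. and Wright, J. (1999). Multidimensional van der Corput and sublevel set estimates. *J. Amer. Math. Soc.* 12.
- Cheridito, P. and Eckstein, S. (2023). Optimal transport and Wasserstein distances for causal models. arXiv:2303.14085.
- Emadi, S. M. (2026). The causal description gap: information-theoretic separations across Pearl's hierarchy. arXiv:2605.02177.
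- Fernandes Machado, A., Voitsitska, I., Charpentier, A. and Gallic, E. (2026). Sequential transport for causal mediation analysis. arXiv:2603.15182.
- Hairer, M. and Mattingly, J. (2011). Yet another look at Harris' ergodic theorem for Markov chains. *Seminar on Stochastic Analysis, Random Fields and Applications VI*.
- Irons, N., Scetbon, M., Pal, S. and Harchaoui, Z. (2022). Triangular flows for generative modeling: statistical consistency, smoothness classes, and fast rates. *AISTATS*.
- Javaloy, A., Sánchez-Martín, P. and Valera, I. (2023). Causal normalizing flows: from theory to practice. *NeurIPS*.
- Lorenz, E. (1963). Deterministic nonperiodic flow. *J. Atmos. Sci.* 20.
- Nasr-Esfahany, A., Alizadeh, M. and Shah, D. (2023). Counterfactual identifiability of bijective causal models. *ICML*.
- Plečko, D. and Meinshausen, N. (2020). Fair data adaptation with quantile preservation. *J. Mach. Learn. Res.* 21.
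- Roytwarf, N. and Yomdin, Y. (1997). Bernstein classes. *Ann. Inst. Fourier* 47.
- Rüschendorf, L. (1985). The Wasserstein distance and approximation theorems. *Z. Wahrsch. Verw. Gebiete* 70.
- Sontag, E. (2007). Monotone and near-monotone biochemical networks. *Syst. Synth. Biol.* 1.
- VanderWeele, T. and Robins, J. (2010). Signed directed acyclic graphs for causal inference. *J. R. Stat. Soc. B* 72.

## Appendix A. Mathematical background

The positive constants $c$ and $C$ may change from line to line.

**Harris' theorem** (Hairer and Mattingly, 2011, Theorem 1.2). Let $P$ be a Markov kernel, and let $V\ge0$ satisfy $PV\le V/2+K$. Suppose that for some $R>4K$, the measures $P(x,\cdot)$ with $V(x)\le R$ dominate a common nonzero measure. Then $P$ has a unique invariant law $\Pi$, and for some $r<1$,

$$|P^tf(x)-\Pi f|\le Cr^t(1+V(x))\|f\|_\infty .$$

The next lemma uses the classical finite-generation argument for analytic families; compare Roytwarf and Yomdin (1997).

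**Lemma A.1.** Let $G(u,w)$ be real-analytic near $[0,1]^p\times\mathcal W$, with $\mathcal W$ compact. There are $C,a>0$ such that, whenever $G^*(w)=\max_u|G(u,w)|>0$,

$$\operatorname{Leb}\{u:|G(u,w)|\le\epsilon\, G^*(w)\}\le C\epsilon^a\quad\text{for all }\epsilon>0 .$$

In particular, $G^*(w)\le C\|G(\cdot,w)\|_2$.

*Proof.* First let $p=1$. The ring of analytic germs at a point is Noetherian. So near each point, some $\partial_u^rG$ lies in the ideal generated by the lower $u$-derivatives. By differentiation, so do all higher derivatives.

Compactness gives a single $r$ for which $\Gamma=(G,\dots,\partial_u^{r-1}G)$ satisfies $|\partial_u\Gamma|\le C|\Gamma|$ everywhere. By Grönwall's inequality, the values of $|\Gamma(\cdot,w)|$ on $[0,1]$ are comparable to each other, uniformly in $w$. They are therefore at least $cG^*(w)$.

Hence $[0,1]$ splits into boundedly many intervals, on each of which $|\partial_u^iG|\ge cG^*(w)$ for one $i<r$. If $i=0$, the sublevel set there is empty for small $\epsilon$. Otherwise use the standard estimate that $|f^{(i)}|\ge1$ on an interval implies $\operatorname{Leb}\{|f|\le\epsilon\}\le C_i\epsilon^{1/i}$ (Carbery et al., 1999).

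For general $p$, apply this to $t\mapsto G(u_*+t(u'-u_*),w)$ with parameter $(u_*,u',w)$. Take $u_*$ to be a maximizer and integrate over the rays from $u_*$ to the boundary. The radial density $pt^{p-1}$ is at most $p$. ∎

**Lemma A.2.** Let $\xi,\xi'\in[0,1]$ be nondecreasing functions of one real random variable, and let $f:[0,1]\to[0,1]$ be monotone. Then

$$\mathbb E|f(\xi)-f(\xi')|=\int_0^1|\mathbb P(f(\xi)>t)-\mathbb P(f(\xi')>t)|\,dt .$$

This is at most the uniform distance between the CDFs of $\xi$ and $\xi'$.

*Proof.* The set $\{f>t\}$ is an initial or final interval, so the two events are nested. ∎

## Appendix B. Proofs

### B.1 Proof of Lemma 3.1

Write a block's ranks as $u=(v,y)$, where $y$ is the last one. The map $q$ is analytic by the implicit function theorem, and

$$q(v,0,z)=0,\qquad q(v,1,z)=1,\qquad 1/B\le\partial_yq\le B. \tag{1}$$

So the transition density of $Z_t$ lies in $[1/B,B]$. By Doeblin's theorem, the density of $Z_t$ converges uniformly and geometrically to that of $\pi$, from any start.

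A start with density at most $B$ gives a process law at most $B^2$ times the stationary one. It can also be coupled to agree with the stationary process after a geometrically bounded time. It therefore suffices to treat the stationary case.

Lemma A.1 gives $\operatorname{Leb}\{|\partial_zq|\le\epsilon\}\le C\epsilon^a$. This proves part 2 with $A=2/a$, and shows that $\log|J_1|\in L^2$.

Let $P$ be the transition operator and $l(z)=\int\log|\partial_zq(u,z)|\,du$. The series $\psi=\sum_{i\ge0}(P^il-\lambda)$ converges in $L^2(\pi)$. The variables

$$\log|J_t|-\lambda+\psi(Z_t)-\psi(Z_{t-1})$$

are stationary, ergodic, square-integrable martingale differences. They obey the central limit theorem with $\sigma^2$ equal to their variance (Billingsley, 1961).

Suppose $\sigma=0$. Then $\psi(Z_0)-\psi(Z_1)=\log|J_1|-\lambda$ is bounded above. As $(Z_0,Z_1)$ has a positive density, $\psi$ is essentially bounded. So $\log|J_1|$ is bounded below. This is impossible, since $\partial_zq$ vanishes at $y=0$. Part 1 follows.

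For part 3, write $S_t-S_j=S_N-S_j-(S_N-S_t)$. If $\lambda>0$, the ergodic theorem, applied forwards and backwards, shows that $\min_jS_j$ and $\min_t(S_N-S_t)$ are $O_p(1)$. If $\lambda\le0$, use $\max_{t\le N}|S_t-\lambda t|=o(N)$ almost surely. ∎

### B.2 Proof of Proposition 3.1

Let $\mathcal E$ be the set of unordered pairs with $D>0$. Its complement is closed and Lebesgue-null, because $D^2$ is analytic and not identically zero. Let $P$ now be the kernel of the pair, and put $D_t=D(Z_t^z,Z_t^{z'})$.

**Step 1: one-step bounds.** Lemma A.1 gives

$$\max_u|q(u,z)-q(u,z')|\le CD(z,z'). \tag{2}$$

Choose $u^\circ$ with $q(u^\circ,\cdot)$ nonconstant. Its derivative has no zero on some interval $(0,e]$. By (2) and the mean value theorem, $D(x,x')\ge c|x-x'|$ on $[e/(2B^2),e]$.

By (1), the ranks with $y\in[e/(2B),e/B]$ send every point into that interval. They form a set of fixed positive measure. By Lemma A.1, one of them satisfies $|q(u,z)-q(u,z')|\ge cD_0$. Hence

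$$\max_uD(q(u,z),q(u,z'))\ge cD_0 .$$

Apply Lemma A.1 to the analytic function $D^2(q(u,z),q(u,z'))$. Together with (2) and $D(x,x')\le C|x-x'|$, this gives, for some $a>0$ and uniformly on $\mathcal E$,

$$D_1\le CD_0,\qquad \mathbb P(D_1\le\epsilon D_0)\le C\epsilon^a. \tag{3}$$

So the pair stays in $\mathcal E$ almost surely. Also, for each fixed $t$, $\mathbb E\exp(\tfrac a2|\log(D_t/D_0)|)$ is bounded uniformly in the starting pair.

**Step 2: drift.** Take a sequence of starting pairs with $D_0\to0$. Pass to a subsequence along which $z\to z_*$. By (2), both trajectories converge from time 1 onwards to the trajectory $Z$ started at $z_*$.

The function $w(z)=\|\partial_zq(\cdot,z)\|_2$ has finitely many zeros and an integrable logarithm. Almost surely,

$$\frac{D_t}{D_1}\to\frac{w(Z_t)}{w(Z_1)}\,|J_2\cdots J_t| .$$

The logarithms are uniformly integrable by Step 1, and $\mathbb E\log(D_1/D_0)\ge-C$. Geometric convergence of the densities gives

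$$\liminf\mathbb E\log(D_t/D_0)\ge(t-1)\lambda-C,$$

with $C$ independent of $t$ and of the sequence.

Thus there are $t_0$ and $\eta>0$ such that $\mathbb E\log(D_{t_0}/D_0)\ge1$ whenever $D_0<\eta$. For such pairs, the inequality $e^{-x}\le1-x+x^2e^{|x|}$ yields

$$\mathbb E(D_{t_0}/D_0)^{-\alpha}\le1-\alpha+C\alpha^2<1$$

for a small fixed $\alpha<a/2$.

Put $V=D^{-\alpha}\ge1$. By (3), $PV\le CV$, so $P^{t_0}V$ is bounded on $\{D\ge\eta\}$. Iterating gives a constant $K$ such that

$$P^tV\le V/2+K\quad\text{for all large }t. \tag{4}$$

**Step 3: an expanding loop.** Let $F_v(\cdot\mid z)$ be the inverse of $y\mapsto q(v,y,z)$. Run the stationary chain for $t$ steps. Then return to $Z_0$ using the rank $(v,y)$, where $v$ is independent and uniform and $y=F_v(Z_0\mid Z_t)$.

The triple $(v,y,Z_t)$ has a density bounded independently of $t$. The log-derivative of the return step is therefore $O_p(1)$, while $S_t\to\infty$. So some realization is a loop through a point $x_*\in(0,1)$ whose derivative exceeds one in absolute value.

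Traverse this loop twice. We obtain a fixed sequence of $t_1$ ranks whose map $\chi$ satisfies $\chi(x_*)=x_*$ and $\chi'(x_*)>1$. Let $v_*$ be the value of $v$ in the return step. That step has nonzero derivative, so $z\mapsto F_{v_*}(x_*\mid z)$ is nonconstant. Being analytic, it is injective on a right neighbourhood of $0$.

Fix $e_0>0$ with $\chi'>1$ on $[x_*,x_*+e_0]\subset(0,1)$. The pair $\zeta_*=\{x_*,x_*+e_0\}$ lies in $\mathcal E$, since $\chi$ does not merge its points. The point $x_*+e_0$ has preimages under $\chi^j$ that decrease to $x_*$.

**Step 4: a common reachable pair.** Let $\zeta=\{z,z'\}\in\mathcal E$. Choose $v$ so that $y\mapsto q(v,y,z)-q(v,y,z')$ is not identically zero. The rank $(v,y)$ gives two points that tend to $0$ with $y$ and are distinct for small $y>0$.

Next apply the rank $(v_*,y')$, where $y'$ is the larger of the values of $F_{v_*}(x\mid\cdot)$ at these two points. The result is a pair $\{x,x+e(y,x)\}$. Here $e$ is continuous, $e(0,x)=0$, and $e(y,x_*)>0$ for small $y>0$.

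By the intermediate value theorem, there is $e_1>0$ such that two steps reach every pair

$$\{x,x+e\},\qquad|x-x_*|<e_1,\quad0<e<e_1. \tag{5}$$

By continuity, one $e_1$ works on a neighbourhood of $\zeta$. So one $e_1$ works on the compact set $\mathcal K=\{V\le4K+1\}$.

Take $x=x_*$ and let $x_*+e$ be a $\chi^j$-preimage of $x_*+e_0$. For every large $j$, each pair in $\mathcal K$ can then be steered to $\zeta_*$ in exactly $2+jt_1$ steps.

**Step 5: minorization.** Apply (5) from $\zeta_*$ itself. The two-step map of $(y,y')$ has an image of positive area. By Sard's theorem and continuity, its Jacobian is nonzero at some interior choice of ranks whose image lies in $\mathcal E$.

The inverse function theorem with parameters gives a neighbourhood $O$ of $\zeta_*$ and a nonempty open set $O'\subset\mathcal E$ such that

$$P^2(\zeta,\cdot)\ge c\operatorname{Leb}|_{O'}\quad\text{for }\zeta\in O .$$

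By Step 4 and continuity of $q$, the function $P^{2+jt_1}(\cdot,O)$ is positive and lower semicontinuous on $\mathcal K$. It is therefore bounded below there.

With (4), Harris' theorem applies to $P^{4+jt_1}$ for a large $j$. Its invariant law $\Pi$ is unique, hence also invariant for $P$. Geometric convergence follows at all times. Put

$$\rho=\tfrac12\int(g(z)-g(z'))^2\,d\Pi .$$

This is positive for injective $g$, because $\Pi$ is carried by $\mathcal E$. Integrating over independent uniform $z,z'$ gives the variance formula, by dominated convergence. ∎

### B.3 Proof of Theorem 3.1

Put $\beta=\log(1/h)=(\log n)/(k+2)+o(1)$. In case 1, $\beta$ has order $N$.

**Upper bound.** Each cube has probability at least $B^{-k}h^k$. With probability tending to one, all cubes contain at least $ch^{-2}$ observations. The Dvoretzky–Kiefer–Wolfowitz inequality, a union bound and the bias bound $Bh$ then make every CDF error at most $Ch\sqrt{\log n}$. The exceptional event contributes $o(1)$ to the risk, and we exclude it.

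Errors in ranks and quantiles have the same order, since densities are bounded below. The reference quantile functions are Lipschitz. So for large $n$, both $\widehat q_t$ and the true block map are uniformly within $\varepsilon/2$ of $q(U_t,\cdot)$, and likewise at the root. By induction, $Z_t^\dagger\in I_t$. In particular, the error is $o(1)$ whenever $|I_N|\le1/N$.

Let $Z_t$ be the reference trajectory with the unit's true ranks, and let $r_t=\sup_{z\in I_t}|z-Z_t|$. Then

$$r_0\le2\varepsilon,\qquad r_t\le|J_t|r_{t-1}+Cr_{t-1}^2+2\varepsilon .$$

Suppose all $|J_t|\ge N^{-A}$. While $r_{t-1}\le N^{-A-2}$, the quadratic term is at most $CN^{-2}|J_t|r_{t-1}$. Induction therefore gives

$$r_t\le4(N+1)\varepsilon e^{M_N}\quad(t\le N),$$

provided the right side is at most $N^{-A-2}$. In that event, $|I_N|\le1/N$.

If $\lambda\le0$ and $N=O(\log n)$, then $M_N\le\beta/2$ with probability tending to one. This proves case 2.

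In case 1, let $\mathcal A=\{S_{N-m-1}>\beta-N^{1/3}\}$. Lemma 3.1 gives $\mathbb P(\mathcal A)\to\Phi(s)$. Outside $\mathcal A$, we have $M_N\le\beta-N^{1/3}+Cm+O_p(1)$. Thus the probability that $\mathcal A$ fails and $|I_N|>1/N$ tends to zero.

It remains to bound the error of the integral in step 4 on $\mathcal A$. Replace the last $m$ true or fitted maps by the reference maps. This moves the endpoints by at most $mC^m\varepsilon=o(1)$. Let $G$ be $g$ composed with these $m$ reference maps, and put $W=Z^\dagger_{N-m}$. Then

$$\Big(G(W)-\int G\Big)^2=\int(G(W)-G(z))^2dz-\frac12\iint(G(z)-G(z'))^2dz\,dz' .$$

Given the ranks up to block $N-m-1$, the variable $W$ has density at most $B$ and is independent of $G$. By Proposition 3.1 and dominated convergence, the conditional expectation tends uniformly to $2\rho-\rho=\rho$. The maximal risk is therefore at most $\rho\Phi(s)+o(1)$.

**Lower bound.** Fix the source system, and choose a node $j$ of block 1 with $k$ parents. Give each cube $\Delta$ of its parent space an independent uniform parameter $\theta_\Delta\in[-1,1]$. Replace its quantile function by

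$$Q^*_j\big(u+e_\theta(z)u(1-u)\mid z\big),\qquad e_\theta(z)=c_0h\,\theta_{\Delta(z)}\prod_{i=1}^k\sin^2(\pi z_i/h).$$

The function $e_\theta$ is bounded by $c_0h$ and is $Cc_0$-Lipschitz. The density is multiplied by a smooth function of $(e_\theta,F_j^*)$ that equals one at $e_\theta=0$. For a small fixed $c_0$, all these systems lie in $\mathcal N_n$.

Let $\theta'$ be a conditionally independent copy of $\theta$ given the data. Let $Z_t,Z_t'$ be the new unit's counterfactuals under $\theta,\theta'$. The Bayes risk is the mean posterior variance, so

$$\mathcal R(n,N)\ge\tfrac12\,\mathbb E\big(g(Z_N)-g(Z_N')\big)^2. \tag{6}$$

We first show that the two trajectories start about $h$ apart. The likelihood is a product of factors $\mathcal L_\Delta(\theta_\Delta)$. Changing one parameter gives a $\chi^2$ divergence of at most $Ch^{k+2}\le C/n$ per observation. By Jensen's inequality, the posterior density $f_\Delta$ of $\theta_\Delta$ satisfies

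$$\mathbb E\int f_\Delta^2=\mathbb Ef_\Delta(\theta_\Delta)\le\frac14\int_{-1}^1\mathbb E\frac{\mathcal L_\Delta(\theta_\Delta)}{\mathcal L_\Delta(t)}\,dt\le\frac12(1+C/n)^n\le C .$$

Hence $\mathbb P(|\theta_\Delta-\theta'_\Delta|\le\epsilon)\le C\epsilon$.

The new unit's parent value $z$ at node $j$ is independent of $(\theta,\theta')$ and has a bounded density. Taylor's formula gives

$$Z_1-Z_1'=\partial_{u_j}q(U_1,Z_0)\,U_{1j}(1-U_{1j})\,\big(e_\theta(z)-e_{\theta'}(z)\big)+O(h^2).$$

By (A2), the derivative is almost surely nonzero. Therefore

$$\log|Z_1-Z_1'|=-\beta+O_p(1).$$

From block 2 on, both trajectories use the maps $q(U_t,\cdot)$. Let $\tau$ be the first $t\ge1$ with $D(Z_t,Z_t')\ge N^{-A-2}$.

On $\{\tau>N-m\}$, inequality (2) and $|Z_1-Z_1'|\le Ch$ keep all gaps up to time $N-m$ below $CN^{-A-2}$. If also all $|J_t|\ge N^{-A}$, each step multiplies the gap by at least $(1-CN^{-2})|J_t|$. The gap cannot exceed one, so

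$$\sum_{t=2}^{N-m}\log|J_t|\le\beta+O_p(1).$$

Lemma 3.1, started from $Z_1$, now gives $\liminf\mathbb P(\tau\le N-m)\ge\Phi(s)$.

On $\{\tau\le N-m\}$, apply Proposition 3.1 at time $\tau$. The conditional mean of $(g(Z_N)-g(Z_N'))^2$ is at least

$$2\rho-Cr^mN^{\alpha(A+2)}=2\rho-o(1).$$

With (6), this gives $\liminf\mathcal R(n,N)\ge\rho\Phi(s)$. ∎

### B.4 Proof of Theorem 4.1

For a node $i$, possibly $Y$, let $m_{ij}(x_{\le j})\in[0,1]$ be its mean when the target system is run on from the history $x_{\le j}$.

**Step 1: propagation of one change.** Fix $j$, a history $x_{<j}$ and two values $x,x'$ for node $j$. Run the target system on from both, with common ranks. Let $d_i$ be the mean absolute difference at node $i$, and put

$$a_i=\mathbf 1\{j\not\prec i\}\,|m_{ij}(x_{<j},x)-m_{ij}(x_{<j},x')| .$$

Suppose $j\not\prec i$. Every node on a path from $j$ to $i$ is then reached from $j$ with a single sign. Induction along these nodes shows that node $i$ is monotone in $x$, in a direction that does not depend on the ranks. Hence $m_{ij}$ is monotone in $x$, and $d_i=a_i$.

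Suppose $j\prec i$. The set $\mathcal B=\{b:b\prec i\}$ contains $j$ and all ancestors of its members. Condition on the ranks in $\mathcal B$, which fixes both runs there. Pass from one run to the other by switching the inputs from $\mathcal B$ one node at a time. The nodes concerned are $i$ and its ancestors outside $\mathcal B$ that come after $j$.

No such node $c$ opposes $i$. With everything else fixed, node $i$ is therefore a monotone function of the value at $c$. Apply Lemma A.2 in the rank of $c$. By (A5), the switch costs at most $L$ times the $\ell_1$ change in the inputs of $c$. For $c=Y$, this follows from (A5) directly.

In both cases, with $\deg$ denoting out-degree,

$$d_i\le a_i+L\sum_{b\prec i}\deg(b)\,d_b .$$

Iterating gives $d_Y\le\sum_iw_ia_i$, with weights that depend only on $\mathcal G$ and $L$. Their total is the sum of $\prod_lL\deg(b_l)$ over all chains $b_1\prec\cdots\prec b_r\prec Y$, including the empty one.

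Define the height of a node as the length of the longest chain ending there. The nodes $b_l$ of a chain have distinct heights in $\{0,\dots,\varphi-1\}$. If $e_l$ is the total out-degree at height $l$, the inequality of arithmetic and geometric means gives

$$\sum_iw_i\le\prod_{l<\varphi}(1+Le_l)\le\kappa .$$

**Step 2: telescoping.** Put $\widehat X=\widehat T(X)$. Let $W^j$ agree with $\widehat X$ up to node $j$, and then follow the true target system with the true ranks. Thus $W^0=X^\dagger$ and $W^d=\widehat X$. The $j$th coordinate of $W^{j-1}$ is $\Xi_j=Q_{1,j}(U_j\mid\widehat X_{<j})$.

Later ranks are independent of $X_{\le j}$. So Step 1 gives

$$\mathbb E\big[|\mu(W^j)-\mu(W^{j-1})|\mid X_{<j}\big]\le\sum_iw_iA_{ij}, \tag{7}$$

where

$$A_{ij}=\mathbf 1\{j\not\prec i\}\,\mathbb E\big[|m_{ij}(\widehat X_{\le j})-m_{ij}(\widehat X_{<j},\Xi_j)|\mid X_{<j}\big].$$

Given $X_{<j}$, both $\widehat X_j$ and $\Xi_j$ are nondecreasing in $X_j$. Their conditional CDFs differ by at most $\|\widehat F_{0,j}-F_{0,j}\|_\infty+\|\widehat F_{1,j}-F_{1,j}\|_\infty$. Lemma A.2 proves the first bound.

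**Step 3: a comparison law.** Work on sequences $(\hat x_j,x_j)_{j\le d}$, with the natural filtration $\mathcal F_j$. Let $\mathbb P$ and $\mathbb P'$ be the laws of $(\widehat T(X),X)$ for $X\sim P_0$ and $X\sim\widehat P_0$.

Under $\mathbb P'$, the coordinate $\hat x_j$ has conditional CDF $\widehat F_{1,j}(\cdot\mid\hat x_{<j})$ given $\mathcal F_{j-1}$. Define $\mathbb Q$ by replacing these CDFs with $F_{1,j}$, while keeping a version of the kernel of $x_j$ given $\mathcal F_{j-1}$ and $\hat x_j$.

Then $\mathbb P'$ and $\mathbb Q$ arise from $\widehat P_1$ and $P_1$ through the same kernel. Hence

$$\bar H:=H(\mathbb P,\mathbb Q)\le H(P_0,\widehat P_0)+H(\widehat P_1,P_1).$$

For fixed $i$, the sequence $m_j=m_{ij}(\hat x_{\le j})$ is a $[0,1]$-valued $\mathbb Q$-martingale.

**Step 4: summation.** Put $\mathbb M=(\mathbb P+\mathbb Q)/2$. On $\mathcal F_j$, write the densities of $\mathbb P$ and $\mathbb Q$ as $1+\Lambda_j$ and $1-\Lambda_j$. Then $\Lambda$ is an $\mathbb M$-martingale in $[-1,1]$, with $\Lambda_0=0$ and $\mathbb E_{\mathbb M}\Lambda_d^2\le\bar H^2$.

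Let $\tau$ be the first $j$ with $\Lambda_j>1/2$. Then

$$\mathbb M(\tau\le d)\le(\mathbb P-\mathbb Q)(\tau\le d)\le\bar H,\qquad\mathbb P(\tau\le d)\le2\bar H .$$

On $\{\tau\ge j\}$, every bounded $\mathcal F_j$-measurable $f$ satisfies

$$(1+\Lambda_{j-1})\big(\mathbb E_{\mathbb P}[f\mid\mathcal F_{j-1}]-\mathbb E_{\mathbb Q}[f\mid\mathcal F_{j-1}]\big)=\frac{2\,\mathbb E_{\mathbb M}[f\,\Delta\Lambda_j\mid\mathcal F_{j-1}]}{1-\Lambda_{j-1}},$$

where $\Delta$ denotes an increment. Use this in Lemma A.2, with $f=\mathbf 1\{m_j>t\}$ for $t\ge m_{j-1}$ and $f=\mathbf 1\{m_j\le t\}$ otherwise. Integrating over $t$ gives

$$\sum_j\mathbb E_{\mathbb P}[\mathbf 1\{\tau\ge j\}A_{ij}]\le4\sum_j\mathbb E_{\mathbb M}\big[\mathbf 1\{\tau\ge j\}|\Delta m_j||\Delta\Lambda_j|\big].$$

In the last sum, the terms with $j=\tau$ contribute at most $2\bar H$. On $\{\tau>j\}$, we have $\mathbb M\le2\mathbb Q$ on $\mathcal F_j$. So

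$$\sum_j\mathbb E_{\mathbb M}[\mathbf 1\{\tau>j\}(\Delta m_j)^2]\le2\operatorname{Var}_{\mathbb Q}(m_d)\le\tfrac12 .$$

By Cauchy–Schwarz, the terms with $j<\tau$ contribute at most $\bar H/\sqrt2$.

Finally,

$$|\mu(\widehat X)-\mu(X^\dagger)|\le\mathbf 1\{\tau\le d\}+\sum_j\mathbf 1\{\tau\ge j\}|\mu(W^j)-\mu(W^{j-1})| .$$

By (7), its mean is at most $2\bar H+4\kappa(2+1/\sqrt2)\bar H\le13\kappa\bar H$. ∎

### B.5 Proof of Theorem 4.2

**The subgraph.** For each relation $b_{i-1}\prec b_i$, choose one witnessing path. Concatenate these paths into a *spine* from $b_0$ to $Y$.

If the witness contains an unsigned edge, call the head of one such edge the $i$th *fold*. Otherwise there is a second path of opposite sign. The two paths meet their common vertices in the same order, and between some two consecutive common vertices their segments have opposite signs. Keep that segment of the second path as a *bypass*, and call its endpoint the fold.

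By acyclicity, the interiors of the bypasses are disjoint from each other and from the spine. Call the selected nodes other than $b_0$ and the folds *relays*.

**The mechanisms.** Use centred values $\xi=x-1/2$, and let $[\cdot]_c$ denote truncation to $[-c,c]$. Put $M=L/(32\ell)\ge2$. Let $\psi$ be a triangular wave with slopes $\pm M$ and range $[-1/16,1/16]$. Its kinks are $1/(8M)$ apart. Let the $\eta_v$ be independent, with density $\cos^2(\pi t/2)$ on $[-1,1]$. Set

$$\begin{aligned}
\xi_{b_0}&=\theta+\eta_{b_0}/8,\\
\xi_v&=s[\xi_u]_{3/8}+\eta_v/L&&\text{at a relay},\\
\xi_v&=\big[\psi(s\xi_u)+M(s\xi_u+s'\xi_{u'})\big]_{1/8}+\eta_v/8&&\text{at a fold}.
\end{aligned}$$

Here $u$ is the predecessor of $v$, taken on the spine at a fold, and $u'$ is its predecessor on the bypass. The edge signs are $s$ and $s'$, and an unsigned edge counts as positive. At a fold without a bypass, omit the term multiplied by $M$. At $Y$, omit the noise; this defines $\mu$. All other nodes are independent and uniform. The source is the system with $\theta=0$.

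Assumption (A4) holds because $\psi(t)+Mt$ is nondecreasing. Assumption (A5) holds with constant $L$ at relays and $16M\le L$ at folds.

No truncation is ever active. Indeed, $b_0$ and the folds lie in $[-1/4,1/4]$, and a relay accumulates noise of at most $3\ell/L<1/8$. At a fold with a bypass, the opposite signs cancel the common input, leaving $|s\xi_u+s'\xi_{u'}|\le2\ell/L=1/(16M)$.

**Amplification.** Run the parameters $0$ and $\theta$ with the same noise. Relays preserve the size of the gap. Each fold multiplies it by $M$, unless a kink separates the two arguments of $\psi$.

In the run with parameter $0$, the argument at fold $i$ is $\pm\eta/8$ plus an independent term, where $\eta$ is the noise of the previous fold or of $b_0$. The probability that it lies within $\theta M^{i-1}$ of a kink is at most

$$8\lceil2M\rceil\cdot2\theta M^{i-1}\le48\theta M^i .$$

These probabilities sum to at most $96\theta M^r$. If $\theta M^r\le1/200$, it follows that

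$$\mathbb E|\mu(T_\theta(X))-\mu(T_0(X))|\ge\theta M^r/2 .$$

**Information.** Only the law of $\xi_{b_0}$ depends on $\theta$. The derivative of $\cos(\pi t/2)$ has $L^2$ norm $\pi/2$ on $[-1,1]$, so

$$H(P^\theta,P^{\theta'})\le4\pi|\theta-\theta'| .$$

The sample mean of $\xi_{b_0}$, truncated to $[0,1/8]$, has expected error at most $1/(8\sqrt n)$. This proves part 1.

Now take $\theta=\min\{1/(8\pi\sqrt n),M^{-r}/200\}$. The laws of the data under $0$ and $\theta$ are within $1/2$ in total variation. By the triangle inequality on their common part, the two risks sum to at least $\theta M^r/4$. One of them is at least $\theta M^r/8$, which proves part 2. ∎

### B.6 Proof of Corollary 5.1

Suppose $(i,t)\prec(j,t')$. The summary graph then has walks of both signs from $i$ to $j$. If $j$ can reach $i$, there is a negative closed walk, and hence a negative cycle. Without negative cycles, a chain of oppositions therefore visits distinct strongly connected components. So $\varphi\le p-1$, and the first claim follows from $|E|\le p^2N$.

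Now let a negative cycle of length $c\le p$ pass through $i$. Comparing it with $c$ self-loops shows that $(i,t)\prec(i,t+c)$. The outcome node can be reached from $i$ in at most $p$ edges. This gives a chain with $r=\lfloor N/p\rfloor-1$ and $\ell=2p$. Theorem 4.2 applies with $L/(32\ell)\ge2$. ∎
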